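\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,booktabs,xspace}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem*{mainthm}{Main Theorem}

\newcommand{\buchi}{B\"uchi\xspace}
\newcommand{\zug}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\sigtwo}{\Sigma_2^{\mathrm P}}
\newcommand{\Inf}{\mathit{inf}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Spl}{\mathsf{Split}}
\newcommand{\Win}{\mathsf{Win}}

\begin{document}

\title[B\"uchi and co-B\"uchi Coverage Games]{The Complexity of B\"uchi and co-B\"uchi Coverage Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a coverage game, a coverer sends several agents through a graph, and all of them face the same strategy of a disruptor. The coverer wants each of her objectives to be satisfied by some agent. Kupferman and Shenwald proved that, for \buchi and for co-\buchi objectives, deciding whether the coverer wins is PSPACE-complete and deciding whether the disruptor wins is $\sigtwo$-complete. They also found the exact complexity when the number of agents or the number of objectives is fixed.

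We give a short, self-contained proof of this classification. All the upper bounds for coverage are read off one recurrence. For co-\buchi disruption, a single set of vertices replaces the symbolic description of strategies. The lower bounds for two agents all use one generic set of objectives, which lets the reduction prescribe the pairs of vertices in which the agents may end up.
\end{abstract}

\maketitle

\section*{Introduction}

{\em Two-player games\/} on graphs are the standard model for the synthesis of reactive systems \cite{PR89}. One player stands for the system and the other for its environment, and a correct system is a strategy all of whose plays meet the specification. A specification usually consists of several requirements, which leads to conjunctions of objectives, such as {\em generalized reachability\/} \cite{FH10} and {\em generalized \buchi} \cite{CDHL16}. In these games, one play has to meet all the requirements.

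Motivated by multi-agent planning, Kupferman and Shenwald introduced {\em coverage games\/} \cite{KS25,KS26}, where the requirements are shared among several plays. One player, {\em Coverer}, has $k$ agents and a set $\beta$ of objectives. The other, {\em Disruptor}, picks one strategy, which is played against each agent separately. Coverer wants every objective to hold in at least one of the $k$ plays. The {\em coverage problem\/} asks whether she can guarantee this, and the {\em disruption problem\/} asks whether Disruptor can guarantee the opposite. It may happen that neither can \cite[Theorem~3.1]{KS26}, so the two problems need separate solutions. The main result about them is the following classification.

\begin{mainthm}[Kupferman and Shenwald]
For \buchi and for co-\buchi objectives, the coverage and disruption problems are complete for the classes in Table~\ref{results}.
\end{mainthm}

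\begin{table}[htb]
\centering
\begin{tabular}{c ccc ccc}
\toprule
 & \multicolumn{3}{c}{B\"uchi} & \multicolumn{3}{c}{co-B\"uchi}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
fixed: & -- & $k\geq 2$ & $|\beta|\geq 1$ & -- & $k\geq 2$ & $|\beta|\geq 1$\\
\midrule
Coverage & PSPACE & NP & PTIME & PSPACE & NP & PTIME\\
 & {\footnotesize Ths.~\ref{cov upper}, \ref{cov lower}} & {\footnotesize Th.~\ref{cov k}} & {\footnotesize Th.~\ref{fixed beta}}
 & {\footnotesize Ths.~\ref{cov upper}, \ref{cov lower}} & {\footnotesize Th.~\ref{cov k}} & {\footnotesize Th.~\ref{fixed beta}}\\
\midrule
Disruption & $\sigtwo$ & NP & PTIME & $\sigtwo$ & $\sigtwo$ & PTIME\\
 & {\footnotesize Ths.~\ref{dis B}, \ref{dis lower}} & {\footnotesize Th.~\ref{dis B k}} & {\footnotesize Th.~\ref{fixed beta}}
 & {\footnotesize Ths.~\ref{dis C}, \ref{dis lower}} & {\footnotesize Th.~\ref{dis C k}} & {\footnotesize Th.~\ref{fixed beta}}\\
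\bottomrule
\end{tabular}
\medskip
\caption{The classification of \cite{KS26}, with pointers to the proofs given here.}
\label{results}
\end{table}

We give a simpler proof of all twelve entries. From the literature we use only the determinacy and polynomial-time solvability of generalized \buchi games, and the hardness of four textbook problems. The only earlier proof we know is that of Kupferman and Shenwald. They single out three parts of it as the most demanding, and these are the parts we simplify.

The first is the upper bound for co-\buchi disruption. In \cite[Lemmas~5.5--5.8]{KS26}, a disrupting strategy is turned into a $k$-wise intersecting family, then into a superset objective \cite{HD05}, and then into a generalized \buchi objective, whose winning strategies are described by minimal winning cages and fairness requirements. We need none of these. It suffices to record {\em the set of vertices that the strategy can visit}, since Disruptor does at least as well by trying, in turn, all the moves that stay in this set (Lemma~\ref{traps}). The idea of using all permitted moves is known from the work of Chatterjee, de Alfaro, and Henzinger on randomized strategies for upward-closed conditions \cite{CdAH04}; see also \cite{Hor09,AMS26}. Our observation is that it applies to disruption directly.

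The second is the upper bound for coverage. In \cite[Sections~3.2 and~4]{KS26}, it goes through $(k,l)$-decompositions, forks, the sub-game in which forks are avoided, and a nondeterministic machine that guesses the forks. We replace these by one recurrence for the winning regions (Lemma~\ref{recurrence}), whose direct evaluation takes polynomial space. The step of its proof in which two strategies of Disruptor are glued together is the two-part case of the argument for \cite[Lemma~3.3]{KS26}.

The third is the hardness for two agents, where \cite[Theorems~2.4 and~6.1--6.3]{KS26} design and verify a separate set of objectives for each of four reductions. We show once that co-\buchi objectives can express any symmetric irreflexive relation between the vertices that the two agents visit infinitely often (Lemma~\ref{relation}). It then remains to describe three small graphs. They use the variable and clause gadgets of \cite{KS26}. In particular, we obtain $\sigtwo$-hardness from the graph that is used there for NP-hardness, by handing some variables to Disruptor and adding two sinks for each of them.

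The remaining steps follow known proofs, and we include them to keep the paper self-contained. Lemma~\ref{many} and the disruption algorithm for a fixed $|\beta|$ are from \cite{KS26}. So is the reduction from QBF, which we carry out on the more uniform graph of Fijalkow and Horn \cite{FH10} with self-loops added. The \buchi disruption algorithm guesses a memoryless strategy, as in \cite{KS26}, but we prove directly that such strategies suffice.

\section{Preliminaries}

\subsection{Two-player games}
A {\em game graph\/} $G=\zug{V_1,V_2,v_0,E}$ is a finite directed graph in which every vertex has a successor. Its vertex set $V$ is partitioned into $V_1$, owned by Coverer, and $V_2$, owned by Disruptor. A {\em sink\/} is a vertex that is its own only successor. A {\em play\/} is an infinite path, and a {\em history\/} is a nonempty finite prefix of a play. Both start in $v_0$, unless we name another starting vertex. A {\em strategy\/} for a player maps each history that ends in one of her vertices to a successor of this vertex. It is {\em memoryless\/} if it looks only at the last vertex. For a strategy $f$ of one of the players, an {\em $f$-play\/} or {\em $f$-history\/} is one in which all the moves of this player obey $f$.

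Let $\Inf(\rho)$ be the set of vertices that occur infinitely often in a play $\rho$. For $\alpha\subseteq V$, the {\em \buchi} objective $\alpha$ requires $\Inf(\rho)\cap\alpha\neq\emptyset$, and the {\em co-\buchi} objective $\alpha$ requires $\Inf(\rho)\cap\alpha=\emptyset$. Neither depends on a finite prefix of $\rho$. A {\em generalized \buchi} objective is a conjunction of \buchi objectives.

\begin{fact}[see \cite{Zie98,CDHL16}]
\label{classic}
Suppose that one player has a generalized \buchi objective and the other has its negation. Then, from each vertex, one of them has a strategy all of whose plays satisfy her objective, and we can find out which one in time polynomial in the sizes of the graph and the objective.
\end{fact}

\noindent
The conjunction of a set $\delta$ of co-\buchi objectives is the negation of the \buchi objective $\bigcup\delta$, so Fact~\ref{classic} applies to it too.

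In the reductions, $\psi=C_1\wedge\cdots\wedge C_m$ is a CNF formula over $x_1,\ldots,x_n$, with $m,n\geq 1$. We view a clause as a nonempty set of literals, and an assignment as the set of literals it makes true. Satisfiability of $\psi$ is NP-hard \cite{Coo71}, truth of $Q_1x_1\cdots Q_nx_n\,\psi$ is PSPACE-hard \cite{SM73}, and falsity of $\forall X\exists Y\,\psi$, where $X$ and $Y$ partition the variables, is $\sigtwo$-hard \cite{Sto76,Wra76}. Deciding whether a player can force a visit to a given vertex of a game graph is PTIME-hard \cite{Imm81}.

\subsection{Multi-agent coverage games}
A {\em coverage game\/} (CG) is a triple $\zug{G,k,\beta}$, where $k\geq 1$ and $\beta$ is a nonempty set of objectives, either all \buchi or all co-\buchi. We write $\sat(\rho)$ for the set of objectives in $\beta$ that $\rho$ satisfies. A collection of plays {\em covers\/} $\delta\subseteq\beta$ if each objective in $\delta$ is satisfied by one of them.

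Coverer chooses strategies $\sigma_1,\ldots,\sigma_k$, one per {\em agent}, and Disruptor chooses a single strategy $f$. The play of agent $i$ is the unique play that obeys both $\sigma_i$ and $f$. The strategies $\sigma_1,\ldots,\sigma_k$ {\em cover\/} $\delta$ if their plays cover $\delta$ for every $f$. The strategy $f$ is {\em disrupting\/} if the plays fail to cover $\beta$ for all $\sigma_1,\ldots,\sigma_k$. Coverer {\em wins\/} if she has strategies that cover $\beta$, and Disruptor {\em wins\/} if she has a disrupting strategy. Clearly, they cannot both win. The {\em coverage\/} and {\em disruption problems\/} ask, given a CG, whether Coverer wins and whether Disruptor wins, respectively.

Each agent can produce any $f$-play, regardless of what the other agents do. Hence,
\begin{equation}
\label{plays}
\text{$f$ is disrupting iff there are no $f$-plays $\rho_1,\ldots,\rho_k$ that cover $\beta$.}
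\end{equation}
Here and below, lists of $k$ plays or $k$ sets may contain repetitions.

\section{Special Cases of Coverage Games}

We record three observations, on games with many agents, on games with no cycles other than self-loops, and on games with two agents. The first allows all our algorithms to assume that $k\leq|\beta|$.

\begin{lem}
\label{many}
Given $G$ and $\beta$, one of the players wins $\zug{G,k,\beta}$ for all $k\geq|\beta|$.
\end{lem}
\begin{proof}
If a single agent can guarantee any one objective in $\beta$, then Coverer devotes an agent to each. Otherwise, by Fact~\ref{classic}, Disruptor has a strategy all of whose plays violate the same objective, and this strategy is disrupting.
\end{proof}

\noindent
The second lets one reduction serve both types of objectives.

\begin{lem}
\label{loops}
If every simple cycle of $G$ is a self-loop, then the \buchi objective $\alpha$ and the co-\buchi objective $V\setminus\alpha$ are satisfied by the same plays.
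\end{lem}
\begin{proof}
Every play eventually stays in one vertex, and both objectives say that this vertex is in $\alpha$.
\end{proof}

\noindent
When a play eventually stays in a vertex, we say that it {\em ends\/} there. The third observation supplies the objectives for all our reductions with two agents.

\begin{lem}
\label{relation}
Let $\sim$ be a symmetric irreflexive relation on $V$, and let $\beta_\sim$ consist of the co-\buchi objectives $\set{u,w}$ for all $u,w\in V$, possibly equal, with $u\not\sim w$. Two plays $\rho$ and $\rho'$ cover $\beta_\sim$ iff $u\sim w$ for all $u\in\Inf(\rho)$ and $w\in\Inf(\rho')$.
\end{lem}
\begin{proof}
The plays fail to cover $\beta_\sim$ iff some member of $\beta_\sim$ contains both a vertex $u\in\Inf(\rho)$ and a vertex $w\in\Inf(\rho')$. As $\sim$ is symmetric and irreflexive, $u$ and $w$ lie in a common member of $\beta_\sim$ iff $u\not\sim w$.
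\end{proof}

\section{Decomposability of Objectives}

Intuitively, the agents travel as one until they first disagree. From then on Disruptor can tell the two resulting groups apart, so each objective must be guaranteed by one of the groups alone. We turn this into a recurrence.

Fix $G$ and $\beta$. For $k\geq 1$ and $\delta\subseteq\beta$, let $\Cov(k,\delta)$ be the set of vertices from which $k$ agents have strategies that cover $\delta$, and let
\[
\Spl(k,\delta)=\bigcup_{0<j<k}\ \bigcup_{\delta'\subseteq\delta}\ \bigl(\Cov(j,\delta')\cap\Cov(k-j,\delta\setminus\delta')\bigr).
\]
In particular, $\Spl(1,\delta)=\emptyset$. For $S\subseteq V$, let $\Win(\delta,S)$ be the set of vertices from which a single agent can guarantee that her play visits $S$ or satisfies all the objectives in $\delta$.

\begin{lem}
\label{recurrence}
For all $k\geq1$ and $\delta\subseteq\beta$, we have $\Cov(k,\delta)=\Win(\delta,\Spl(k,\delta))$.
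\end{lem}
\begin{proof}
From a vertex of $\Win(\delta,\Spl(k,\delta))$, let all the agents follow the strategy of the single agent. As they face the same strategy of Disruptor, they move together. If they reach $\Spl(k,\delta)$, then $j$ of them switch to covering $\delta'$ and the others to covering $\delta\setminus\delta'$, for suitable $j$ and $\delta'$. If they never do, their common play satisfies all of $\delta$.

Conversely, let $\sigma_1,\ldots,\sigma_k$ cover $\delta$ from $v$, and let $\rho$ be a $\sigma_1$-play from $v$. We show that $\rho$ satisfies all of $\delta$ or visits $\Spl(k,\delta)$. If $\rho$ obeys every $\sigma_i$, then Disruptor can make it the play of all the agents, so it satisfies all of $\delta$. Otherwise, let $h$ be the shortest prefix of $\rho$ on which the strategies $\sigma_i$ disagree. Let $u\in V_1$ be its last vertex, let $w=\sigma_1(h)$, let $A$ be the set of agents $i$ with $\sigma_i(h)=w$, and let $B$ be the set of the other agents. Both sets are nonempty. Disruptor can lead all the agents along $h$ and then go on as she likes, so the continuations of their strategies after $h$ cover $\delta$ from $u$. From now on we consider these continuations, and plays from $u$.

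Let $\delta'$ consist of the objectives $\alpha\in\delta$ such that the agents in $A$ cover $\set{\alpha}$. Then the agents in $A$ cover $\delta'$. Take $\alpha\in\delta\setminus\delta'$, and a strategy $f$ of Disruptor against which no agent in $A$ satisfies $\alpha$. Given any strategy $g$ of Disruptor, let her use $f$ on the histories that begin with $uw$, and $g$ on all others. Some agent satisfies $\alpha$. The agents in $A$ face $f$, so this agent is in $B$, and she faces $g$. Thus the agents in $B$ cover $\delta\setminus\delta'$, and $u\in\Spl(k,\delta)$.
\end{proof}

\section{The Complexity of the Coverage Problem}

The recurrence is already an algorithm.

\begin{thm}
\label{cov upper}
For \buchi and for co-\buchi CGs, the coverage problem is in PSPACE.
\end{thm}
\begin{proof}
Given $S$, we can compute $\Win(\delta,S)$ in polynomial time. Indeed, turn the vertices of $S$ into sinks, add them to every \buchi objective or remove them from every co-\buchi objective, and apply Fact~\ref{classic} to the conjunction of $\delta$.

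Now compute $\Cov(k,\beta)$ recursively by Lemma~\ref{recurrence}, going over the pairs $\zug{j,\delta'}$ one at a time, and test whether it contains $v_0$. A pending call stores its arguments, the current pair, and a constant number of subsets of $V$. The number of agents drops in each call, so the depth is at most $k\leq|\beta|$.
\end{proof}

\noindent
For the matching lower bound, the agents walk through a quantified formula together, and one of them is left behind at each variable to record its value.

\begin{thm}
\label{cov lower}
For \buchi and for co-\buchi CGs, the coverage problem is PSPACE-hard.
\end{thm}
\begin{proof}
Let $\Phi=Q_1x_1\cdots Q_nx_n\,\psi$. For each $i$, take a vertex $p_i$ with edges to two vertices $x_i$ and $\overline{x_i}$. These two have self-loops and, if $i<n$, edges to $p_{i+1}$. The initial vertex is $p_1$. Disruptor owns the vertices $p_i$ with $Q_i=\forall$, and Coverer owns the rest. There are $n$ agents, and $\beta$ consists of the \buchi objectives $\set{x_i,\overline{x_i}}$, for all $i$, and $C_1,\ldots,C_m$. By Lemma~\ref{loops}, this is also a co-\buchi CG. Every play ends in a literal, and the $n$ sets $\set{x_i,\overline{x_i}}$ are disjoint. Therefore,
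\begin{equation}
\label{assignment}
\text{$n$ plays cover $\beta$ iff the literals in which they end form an assignment satisfying $\psi$.}
\end{equation}

If $\Phi$ is true, let all the agents choose the existential literals by the same Skolem functions for $\Phi$, and let agent $i$ advance until she reaches $x_i$ or $\overline{x_i}$ and stay there. The agents end in the $n$ literals visited by agent $n$, and these satisfy $\psi$.

Conversely, fix strategies that cover $\beta$. An assignment $\xi$ to the universal variables is a memoryless strategy for Disruptor, under which the literals that $\xi$ makes false are never visited. By~(\ref{assignment}), the agents end in an extension of $\xi$ that satisfies $\psi$. Whether an agent ends in $x_i$ is determined by her play before it enters $p_{i+1}$, and so depends only on the values of the universal variables among $x_1,\ldots,x_i$. These extensions thus define Skolem functions, and $\Phi$ is true.
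\end{proof}

\section{The Complexity of the Disruption Problem}

By~(\ref{plays}), all that matters about a strategy $f$ of Disruptor is the family of sets $\Inf(\rho)$ of its plays. She wants these sets to be small in the \buchi case and large in the co-\buchi case.

For \buchi objectives, she needs no memory. This is \cite[Theorem~5.3]{KS26}, derived there from the existence of memoryless strategies for disjunctions of co-\buchi objectives (see \cite{Kla94,Zie98}). We argue directly, by the familiar device of imitating at each vertex an extremal history that ends in it (cf.~\cite{EJ91}).

\begin{lem}
\label{memoryless}
For every strategy $f$ of Disruptor there is a memoryless strategy $g$ such that every $g$-play $\rho$ has an $f$-play $\rho'$ with $\Inf(\rho)\subseteq\Inf(\rho')$.
\end{lem}
\begin{proof}
For an $f$-history $h$, let $R(h)$ be the set of last vertices of the $f$-histories that properly extend $h$. Extending $h$ can only shrink $R(h)$. Fix a linear order $\leq$ on $2^V$ that extends inclusion. For each vertex $v$ in which some $f$-history ends, choose such a history $h_v$ with $R(h_v)$ least. If $v\in V_2$, put $g(v)=f(h_v)$. On the remaining vertices of $V_2$, define $g$ arbitrarily.

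Let $\rho$ be a $g$-play. The history $h_{v_0}$ is defined. If $\rho$ moves from $v$ to $u$ and $h_v$ is defined, then $h_vu$ is an $f$-history. So $h_u$ is defined too, and
\[
u\in R(h_v)\qquad\text{and}\qquad R(h_u)\leq R(h_vu)\leq R(h_v).
\]
Hence the sets $R(h_v)$ stabilize along $\rho$ at some set $R^*$, and every $u\in\Inf(\rho)$ satisfies $u\in R^*$ and $R(h_u)=R^*$.

It follows that an $f$-history $h$ with $R(h)=R^*$ can be properly extended to an $f$-history $h'$ that ends in any given $u\in\Inf(\rho)$. Moreover, $R^*=R(h_u)\leq R(h')\leq R(h)=R^*$, so we can extend $h'$ in the same way. Starting from $h_u$ for some $u\in\Inf(\rho)$, and aiming at the vertices of $\Inf(\rho)$ in cyclic order, we obtain $\rho'$.
\end{proof}

\begin{thm}
\label{dis B}
For \buchi CGs, the disruption problem is in $\sigtwo$.
\end{thm}
\begin{proof}
By~(\ref{plays}), if the strategy $f$ in Lemma~\ref{memoryless} is disrupting, then so is $g$. We therefore guess a memoryless strategy $g$ and delete the edges from $V_2$ that it does not use. Call a strongly connected component of the remaining graph {\em live\/} if it is reachable from $v_0$ and contains a cycle. For each $g$-play $\rho$, the set $\Inf(\rho)$ is contained in a live component, and each live component equals $\Inf(\rho)$ for some $g$-play $\rho$. So $g$ is disrupting iff for all live components $U_1,\ldots,U_k$, some $\alpha\in\beta$ is disjoint from $U_1\cup\cdots\cup U_k$. This is a co-NP condition.
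\end{proof}

\noindent
For co-\buchi objectives, the certificate is a set of vertices. As usual, a {\em trap\/} for a player is a nonempty set $U$ of vertices such that every vertex in $U$ has a successor in $U$, and the vertices of this player in $U$ have all their successors in $U$. If $R$ is a trap, then $G[R]$ denotes the sub-graph that it induces.

\begin{lem}
\label{traps}
Disruptor wins a co-\buchi CG $\zug{G,k,\beta}$ iff $G$ has a trap $R$ for Coverer, with $v_0\in R$, such that for all traps $U_1,\ldots,U_k$ for Disruptor in $G[R]$, some $\alpha\in\beta$ intersects every $U_i$.
\end{lem}
\begin{proof}
Given $R$, let Disruptor choose, in the successive visits to each of her vertices in $R$, its successors in $R$ in cyclic order. Every resulting play $\rho$ stays in $R$, and $\Inf(\rho)$ is a trap for Disruptor in $G[R]$. So any $k$ such plays violate a common objective.

Conversely, let $f$ be disrupting, and let $R$ be the set of vertices that occur in $f$-plays. Then $R$ is a trap for Coverer and contains $v_0$. Let $U_1,\ldots,U_k$ be traps for Disruptor in $G[R]$. Against $f$, agent $i$ can reach $U_i$, since $U_i\subseteq R$. She can then stay in $U_i$ forever, since $f$ never leaves $R$. The $k$ plays obtained in this way violate a common objective $\alpha$, which thus intersects every $U_i$.
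\end{proof}

\begin{thm}
\label{dis C}
For co-\buchi CGs, the disruption problem is in $\sigtwo$.
\end{thm}
\begin{proof}
The condition in Lemma~\ref{traps} has the form $\exists R\,\forall U_1,\ldots,U_k$, with $k\leq|\beta|$, followed by a polynomial-time test.
\end{proof}

\noindent
The lower bound requires no new construction.

\begin{thm}
\label{dis lower}
For \buchi and for co-\buchi CGs, the disruption problem is $\sigtwo$-hard.
\end{thm}
\begin{proof}
Apply the reduction of Theorem~\ref{cov lower} to $\Phi=\forall X\exists Y\,\psi$. If $\Phi$ is true, then Coverer wins, so Disruptor does not. If $\Phi$ is false, then some assignment to $X$ has no extension that satisfies $\psi$. By~(\ref{assignment}), it is a disrupting strategy.
\end{proof}

\section{Parameterized Complexity of Coverage Games}

\subsection{CGs with a fixed number of agents}
It is enough to prove the lower bounds for $k=2$. For a larger $k$, add a new initial vertex, owned by Coverer, with edges to $v_0$ and to $k-2$ new sinks. Let the old objectives be violated in the new sinks, and give each new sink an objective that is satisfied only by the play ending in it. This occupies $k-2$ agents and preserves the answers to both problems.

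Our reductions are built from two kinds of gadgets. The {\em variable gadget\/} of $x_i$ is a vertex $p_i$ with edges to the {\em literal vertices\/} $x_i$ and $\overline{x_i}$. The {\em clause gadget\/} of $C_j$ is a vertex $c_j$ with edges to the {\em occurrences\/} $\zug{j,\ell}$, for $\ell\in C_j$. A literal vertex $\ell$ {\em clashes\/} with the occurrences $\zug{j,\overline{\ell}}$ of its negation. The set of objectives is always $\beta_\sim$ from Lemma~\ref{relation}, so we only have to list the unordered pairs related by $\sim$.

\begin{thm}
\label{cov k}
For every fixed $k\geq 2$, the coverage problem is NP-complete, both for \buchi and for co-\buchi CGs.
\end{thm}
\begin{proof}
Modify the algorithm of Theorem~\ref{cov upper} so that a call with more than one agent guesses $|V|$ pairs $\zug{j,\delta'}$ and goes over these only. As $\Win(\delta,S)$ is monotone in $S$, induction on $k$ shows that every run returns a subset of $\Cov(k,\delta)$. Some run returns the whole set, because each vertex of $\Spl(k,\delta)$ is witnessed by one pair. There are at most $(2|V|)^k$ calls, so the problem is in NP.

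For hardness, we reduce from satisfiability. Coverer moves from $v_0$ to one of two vertices $p$ and $c$. Disruptor moves from $p$ to any $p_i$, and from $c$ to any $c_j$. The gadgets belong to Coverer, and the literal vertices and occurrences are sinks. Relate each literal vertex to the occurrences with which it does not clash. By Lemma~\ref{loops}, the game serves both types of objectives.

To cover $\beta_\sim$, one agent must go to $p$ and the other to $c$. The strategy of the first is then an assignment, and that of the second selects a literal in each clause. Disruptor picks a variable and a clause independently. So the two strategies cover $\beta_\sim$ iff the assignment makes all the selected literals true, and Coverer wins iff $\psi$ is satisfiable.
\end{proof}

\begin{thm}
\label{dis B k}
For every fixed $k\geq 2$, the disruption problem for \buchi CGs is NP-complete.
\end{thm}
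\begin{proof}
In the algorithm of Theorem~\ref{dis B}, there are at most $|V|^k$ lists of live components, so the guess can be checked in polynomial time.

For hardness, let Coverer move from $v_0$ to any $c_j$, give the clause gadgets to Disruptor, and make the occurrences sinks. Relate two occurrences iff their literals are complementary. Lemma~\ref{loops} turns $\beta_\sim$ into \buchi objectives. A strategy of Disruptor selects a literal in each clause, and it is disrupting iff no two selected literals are complementary. Such a selection exists iff $\psi$ is satisfiable.
\end{proof}

\noindent
With co-\buchi objectives, two agents can exhibit a whole satisfying assignment, one by cycling through the variables and the other through the clauses \cite[Theorem~2.4]{KS26}. We let Disruptor set some of the variables, and make her lose if she can be led to give a variable both values.

\begin{thm}
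\label{dis C k}
For every fixed $k\geq 2$, the disruption problem for co-\buchi CGs is $\sigtwo$-complete.
\end{thm}
\begin{proof}
By Theorem~\ref{dis C}, only hardness remains. Let $\Phi=\forall X\exists Y\,\psi$. Join the variable gadgets into a {\em variable ring\/} by edges from $x_i$ and $\overline{x_i}$ to $p_{i+1}$, where $p_{n+1}=p_1$. Join the clause gadgets into a {\em clause ring\/} in the same way. The initial vertex has edges to $p_1$ and $c_1$. In addition, each literal vertex $\ell$ over $X$ has an edge to a sink $s_\ell$ outside the rings. Disruptor owns the vertices $p_i$ with $x_i\in X$, and Coverer owns the rest.

Relate $s_x$ to $s_{\overline{x}}$, for each $x\in X$, and relate each vertex of the variable ring to each vertex of the clause ring, except for the pairs that clash. Every play ends in a sink or circles one of the rings forever. By Lemma~\ref{relation}, two plays cover $\beta_\sim$ iff
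\begin{itemize}
\item[(a)] they end in $s_x$ and $s_{\overline{x}}$, for some $x\in X$, or
\item[(b)] they circle different rings, and no two vertices that they visit infinitely often clash.
\end{itemize}
We claim that Disruptor wins iff $\Phi$ is false.

Suppose that $\Phi$ is false. Let Disruptor always follow an assignment $\xi$ to $X$ that has no extension satisfying $\psi$. This excludes (a). Consider two plays that circle different rings. The literal vertices visited infinitely often in the variable ring include an assignment that extends $\xi$, and this assignment falsifies some clause $C_j$. The play in the clause ring visits some $\zug{j,\ell}$ infinitely often, and $\overline{\ell}$ belongs to the assignment. This excludes (b).

Suppose that $\Phi$ is true, and let $f$ be any strategy of Disruptor. If, for some $x\in X$, both $x$ and $\overline{x}$ occur in $f$-plays, then there are two $f$-plays as in (a). Otherwise, all $f$-plays follow a single assignment to $X$. Extend it to an assignment that satisfies $\psi$. In each ring there is an $f$-play that circles it using true literals only, and these two plays satisfy (b). In both cases $f$ is not disrupting, by~(\ref{plays}).
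\end{proof}

\subsection{CGs with a fixed number of objectives}
By Lemma~\ref{many}, a bound on $|\beta|$ is in effect a bound on $k$ too, and exhaustive search becomes affordable.

\begin{thm}
\label{fixed beta}
For every fixed $|\beta|\geq 1$, the coverage and disruption problems are PTIME-complete, both for \buchi and for co-\buchi CGs. This holds whether or not $k$ is fixed.
\end{thm}
\begin{proof}
For coverage, the algorithm of Theorem~\ref{cov upper} now makes a constant number of calls.

For disruption, call a family $\Delta\subseteq 2^\beta$ {\em safe\/} if it is closed under subsets and no $k$ of its members have union $\beta$. By~(\ref{plays}), a strategy $f$ is disrupting iff some safe family contains $\sat(\rho)$ for all $f$-plays $\rho$. There is a constant number of families, so it suffices to decide, for a given safe $\Delta$, whether Disruptor can guarantee $\sat(\rho)\in\Delta$. Since $\Delta$ is closed under subsets,
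\begin{itemize}
\item in the \buchi case, $\sat(\rho)\notin\Delta$ iff $\Inf(\rho)$ intersects $\bigcup(\beta\setminus\delta)$ for every $\delta\in\Delta$;
\item in the co-\buchi case, $\sat(\rho)\in\Delta$ iff $\Inf(\rho)$ intersects $\bigcup\delta$ for every $\delta\in 2^\beta\setminus\Delta$.
\end{itemize}
In either case one of the players has a generalized \buchi objective, and Fact~\ref{classic} applies.

For hardness, take a game graph with a target vertex $t$, and make $t$ a sink. Reaching $t$ is then the \buchi objective $\set{t}$, and also the co-\buchi objective $V\setminus\set{t}$. Let $\beta$ consist of the required number of copies of this objective, made distinct by adding to each its own new unreachable sink. For every $k$, Coverer wins if she can force a visit to $t$, and otherwise Disruptor wins, by Fact~\ref{classic}. As PTIME is closed under complement, both problems are PTIME-hard.
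\end{proof}

\noindent
This completes the proof of the Main Theorem.

\section{Discussion}

The upper bounds use little about the objectives. The recurrence of Lemma~\ref{recurrence} needs only that they ignore finite prefixes. The arguments of Lemmas~\ref{memoryless} and~\ref{traps} replace a strategy of Disruptor by a simple one that is at least as good, and the replacement depends on neither $k$ nor $\beta$.

These two lemmas also locate the one difference between the two halves of Table~\ref{results}. Once Disruptor's certificate is fixed, an agent with \buchi objectives chooses among at most $|V|$ components, so for a fixed $k$ all the choices can be listed. An agent with co-\buchi objectives chooses a trap, and the rings in Theorem~\ref{dis C k} show that even the minimal traps can be exponentially many.

We have dealt only with the complexity classification. For the failure of determinacy, the limits of a-priori decomposition, and the analysis of one-player games, none of which our proof needs, the reader should consult \cite{KS26}.

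\end{document}
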